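# Optimal Regret for Linear Quadratic Control from Rich Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear quadratic regulator with rich observations (RichLQR) [Mhammedi et al., 2020], a learner controls an unknown linear system through nonlinear observations of its state, given a class $\mathcal F$ that contains the decoder. Existing guarantees require many resets and do not control the cost paid while learning. We prove the first regret bounds for this problem, and they hold on a single trajectory. For stable, controllable systems with an invertible dynamics matrix, our regret is $O(\sqrt{d_u^2d_xT})+(\log T)^{O(d_x)}(1+\log|\mathcal F|)$. The leading term does not depend on $\mathcal F$ and matches the lower bound for observed states. We also show that an additive $\log|\mathcal F|$ is necessary. The main tool is a pairwise likelihood in which the observation distribution cancels. It recovers the decoder up to an affine map from the process noise alone. A second algorithm covers every stable system, with regret $\sqrt{T\log|\mathcal F|}$ up to polynomial factors in the dimensions and $\log T$.

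## 1 Introduction

Online control of an unknown linear system with quadratic costs is well understood when the state is observed. With $d_x$ state and $d_u$ input dimensions, the optimal regret over $T$ rounds is of order $\sqrt{d_u^2d_xT}$ [Simchowitz and Foster, 2020]. In many applications, however, the controller only sees images or other high-dimensional measurements. Mhammedi et al. [2020] introduce RichLQR for this situation: the state is a function of the observation, and this *decoder* is an unknown member of a class $\mathcal F$. Their algorithm finds an $\epsilon$-optimal policy from a number of independent trajectories that scales as $\log|\mathcal F|/\epsilon^6$. Regret, and learning without resets, were left open.

Regret also raises the question of what the decoder should cost. Suppose it is learned by injecting exploratory inputs. Spending $N$ on exploration then buys a squared error of about $\log|\mathcal F|/N$, which leads to regret $\sqrt{T\log|\mathcal F|}$. For expressive classes, this is far above the cost of learning the dynamics. We therefore ask:

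> *What is the optimal regret for RichLQR on a single trajectory, and how much of it is due to the unknown decoder?*

**Contributions.** We show that the decoder has only an additive cost.

- In Section 3.1, we learn the decoder up to an affine map from $n$ rounds of nearly optimal control. The squared error is about $\log|\mathcal F|/n$, and these rounds need no exploration.
- In Section 3.2, we use this estimator to obtain regret $O(\sqrt{d_u^2d_xT})+(\log T)^{O(d_x)}(1+\log|\mathcal F|)$. This algorithm assumes an invertible dynamics matrix and enumerates $\mathcal F$. Its lower-order term is exponential in $d_x$.
- In Section 3.3, we give a reduction to online regression that needs neither invertibility nor controllability. Its regret is $\sqrt{T(1+\log|\mathcal F|)}$ times polynomial factors.
- In Section 3.4, we show that both terms of the first bound are necessary. Under its assumptions, in fixed dimension and for $\log|\mathcal F|\le T$, the minimax regret is thus $\sqrt T+\log|\mathcal F|$ up to logarithmic factors in $T$.

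### 1.1 Related Work

**Control from rich observations.** Mhammedi et al. [2020] is the closest work, and our initial phase is a rescaled version of their regression of inputs on observations. Dean and Recht [2021] learn a perception map with supervision from a second sensor. Tian et al. [2023] learn state representations from multi-step costs under linear observations, and our second algorithm uses the same signal. Song et al. [2024] and Amortila et al. [2024] treat more general latent dynamics. Their guarantees are episodic, and the complexity of the decoder class multiplies the leading term.

**Online LQR.** With observed states, $\sqrt T$ regret is due to Abbasi-Yadkori and Szepesvári [2011]. Cohen et al. [2019] and Mania et al. [2019] give efficient algorithms. Simchowitz and Foster [2020] determine the dependence on the dimensions. We use their exploration schedule and their way of differentiating the Riccati equation. Liu [2026] characterizes when data from optimal feedback suffice for logarithmic regret, again with observed states.

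**Contrastive and conditional likelihoods.** Removing a nuisance density by conditioning on an unordered pair is a classical device [Kalbfleisch, 1978; Liang and Qin, 2000]. Contrasting true and shuffled transitions is used in nonlinear ICA [Hyvärinen and Morioka, 2017] and in block MDPs [Misra et al., 2020]. González Laiz et al. [2025] show that contrastive learning identifies latent dynamics up to an affine map at the population level. We need a fast finite-sample rate under a feedback that itself makes decoding errors. To obtain it, we combine local likelihoods in a tournament [Birgé, 2006] and join local affine fits, as in geometric rigidity arguments [Friesecke et al., 2002].

## 2 Preliminary

**Problem setup.** The system starts at $x_1=0$ and evolves for $T\ge2$ rounds as
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t\sim q(\cdot\mid x_t),\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t .$$
Here $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$, and the $w_t\sim\mathcal N(0,\Sigma)$ are independent. In round $t$, the learner sees $y_t$, chooses $u_t$, and sees $c_t$. It knows $R$, $T$ and the bounds in the assumptions below. It does not know $A,B,Q,\Sigma$ or $q$.

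**Realizability.** Our assumption on the finite class $\mathcal F$ is that of Mhammedi et al. [2020].

**Assumption 1.** *Some $f^\star\in\mathcal F$ satisfies $f^\star(y)=x$ for all $y$ in the support of $q(\cdot\mid x)$. Moreover, $\|f(y)\|\le L\max\{1,\|f^\star(y)\|\}$ for all $f\in\mathcal F$ and all $y$.*

**Regularity.** As in that work, the open-loop system is stable.

**Assumption 2.** *For some $\Psi\ge2$, we have $\|A^k\|\le\Psi(1-1/\Psi)^k$ for all $k$, $\|B\|\le\Psi$, $\Sigma\preceq\Psi I$, and $I\preceq Q,R\preceq\Psi I$.*

**Non-degeneracy.** The next assumption is not used in Section 3.3. Let $\mathcal C=[A^{d_x-1}B,\dots,AB,B]$.

**Assumption 3.** *For some $\nu\in(0,1]$, we have $\Sigma\succeq\nu I$, $\mathcal C\mathcal C^\top\succeq\nu^2I$, and $\sigma_{\min}(A)\ge\nu$.*

Mhammedi et al. [2020] also assume the first two conditions. Invertibility holds for almost every $A$, and for every system obtained by sampling a continuous-time linear system.

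**Regret.** Let $P$ be the stabilizing solution of the Riccati equation. Let $K=-(R+B^\top PB)^{-1}B^\top PA$ be the optimal gain and $G=A+BK$ the optimal closed loop. The optimal average cost is $J^\star=\operatorname{tr}(P\Sigma)$, and $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}c_t-TJ^\star$. Completing the square gives
$$\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\|u_t-Kx_t\|^2_{R+B^\top PB}-\mathbb E\,x_{T+1}^\top Px_{T+1}.\tag{1}$$

**Other notations.** We write $\mathrm{poly}(\Psi)$ for an absolute power of $\Psi$. We write $C$ for a polynomial in $\Psi,L,1/\nu,d_x,d_u$ that may change from line to line. Set
$$\lambda=\lceil C_0\log T\rceil,\qquad \beta=1+\log|\mathcal F|,\qquad \alpha=\lambda^{-c_0d_x}.$$
Here $C_0$ is a large polynomial of the same kind, so that every $C$ is at most $\sqrt\lambda$.

We write $a\lesssim b$, or $a=\tilde O(b)$, if $a\le\lambda^{cd_x}b$ for an absolute constant $c$. The absolute constant $c_0$ is chosen last, and no hidden $c$ depends on it. A fixed positive power of $\alpha$ therefore absorbs any $\tilde O(1)$ factor. A quantity is *negligible* if it is at most $T^{-c}$, where $c$ can be made arbitrarily large by increasing $C_0$. *With high probability* means outside an event of negligible probability.

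Let $\mathbb B$ be the ball of radius $\lambda^6$ around the origin, and $D_b$ the ball of radius $\lambda^{-2}$ around $b$. Let $\phi$ be the density of $\mathcal N(0,\Sigma)$, and $\gamma$ the stationary Gaussian density of $x'=Gx+w$. For a function $\varepsilon$ of the observation and a set $S$ of states, define
$$\|\varepsilon\|_S^2=\int_S\mathbb E_{y\sim q(\cdot|x)}\|\varepsilon(y)\|^2\,dx,\qquad \|\varepsilon\|_\gamma^2=\int_{\mathbb B}\mathbb E_{y\sim q(\cdot|x)}\|\varepsilon(y)\|^2\,\gamma(x)\,dx .$$
For an affine map $\mathcal A$, let $|\mathcal A|$ be the Euclidean norm of its coefficients.

## 3 Methodology

We first construct the decoder estimator in Section 3.1. Sections 3.2 and 3.3 present the two algorithms, and Section 3.4 gives the lower bounds.

### 3.1 Decoder Construction

We measure the error of a decoder only up to a change of coordinates. For $f\in\mathcal F$, let $\Lambda_f$ be an affine map minimizing $\|\Lambda_f\circ f-f^\star\|_{D_0}$, and define
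$$\varepsilon_f=\Lambda_f\circ f-f^\star .$$
These objects are deterministic and appear only in the analysis. Assumptions 1–3 hold throughout this subsection.

#### 3.1.1 Inverse Kinematics

We begin by discarding decoders that are inaccurate on $\mathbb B$. Let $n_0=\lceil\beta/\alpha^2\rceil$. For $i=1,\dots,n_0$, play $\lambda$ zero inputs, then play $d_x$ inputs whose concatenation is $v_i\sim\mathcal N(0,\lambda^{14}I)$, and record the next observation $y_i$. Finish with $\lambda$ zero inputs. Define
$$\mathrm{loss}(f)=\min_{\|M\|\le\lambda}\sum_{i=1}^{n_0}\|Mf(y_i)-v_i\|^2,\qquad \mathcal F_0=\Big\{f:\mathrm{loss}(f)\le\min_{f'\in\mathcal F}\mathrm{loss}(f')+\alpha n_0\Big\}.$$

**Lemma 1.** *With high probability, $f^\star\in\mathcal F_0$ and every $f\in\mathcal F_0$ satisfies the following.*

*(a) $|\mathcal A|\lesssim\|\mathcal A\circ f\|_S$ for every affine $\mathcal A$ and every ball $S\subseteq\mathbb B$ of radius $\lambda^{-2}/2$.*

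*(b) $\Lambda_f$ is invertible, $|\Lambda_f|\lesssim1$, and $\|\varepsilon_f\|_{\mathbb B}^2\lesssim\alpha$.*

The proofs of Lemmas 1, 2 and 4 are in Appendix A. From now on we condition on the event of Lemma 1. In particular, $f(y)$ and $\varepsilon_f(y)$ are $\tilde O(1)$ whenever $f\in\mathcal F_0$ and the state is in $\mathbb B$.

#### 3.1.2 Control with a Coarse Decoder

Accuracy $\alpha$ is far too coarse for $\sqrt T$ regret, but it makes the closed loop well behaved. Call a feedback $g$ *admissible with decoder $f\in\mathcal F_0$* if
$$g=K'(f^\star+\varepsilon_f)+\zeta\qquad\text{with}\qquad\|K'-K\|\le\alpha^{1/4},\quad\|\zeta\|\le\alpha^{1/4}.$$
We play $u_t=g(y_t)+\sigma\eta_t$, where the $\eta_t\sim\mathcal N(0,I)$ are independent.

We also use a safeguard. If $\|g(y_t)\|>\lambda^4$ and no pause is in progress, we *pause*: the term $g(\cdot)$ is replaced by zero in rounds $t,\dots,t+\lambda-1$. The state together with the remaining length of the pause is a Markov chain.

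**Lemma 2.** *Let $g$ be admissible with decoder $f$, let $\sigma\le\alpha^{1/8}$, and start the chain at a state of norm at most $\lambda^5$.*

*(a) After $5\lambda$ rounds, the law of the state restricted to the event that no pause is in progress has density at least $\gamma/2$ on $\{\|x\|\le\lambda^2\}$.*

*(b) Over $n\le3T$ rounds, with high probability, all $f'\in\mathcal F_0$ satisfy*
$$\sum_t\|\varepsilon_{f'}(y_t)\|^2+\#\{\text{paused rounds}\}\lesssim n\|\varepsilon_{f'}\|_\gamma^2+n\|\varepsilon_f\|_\gamma^2+\beta .$$

Part (a) gives both fast mixing and coverage of $\gamma$, including its tails. It requires only admissibility, so errors will not accumulate from one decoder to the next.

#### 3.1.3 Refining the Decoder via a Pairwise Likelihood

Take two transitions and hide which next observation belongs to which. The posterior of the assignment does not involve $q$. Let $\varsigma(s)=1/(1+e^{-s})$.

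**Lemma 3.** *Let $y_1',y_2'$ be independent. Suppose $y_i'$ is the observation of a state drawn from $\mathcal N(m_i,\Sigma)$, conditioned to lie in a common set $E$ of positive probability. Given the unordered pair, the realized order has probability*
$$\varsigma\big(\langle f^\star(y_1')-f^\star(y_2'),\,\Sigma^{-1}(m_1-m_2)\rangle\big).$$

*Proof.* Let $\mu$ be the law of the observation when the mean is zero. The state is a function of the observation, so $y_i'$ has $\mu$-density proportional to $\mathbf 1_E(y)\exp\langle f^\star(y),\Sigma^{-1}m_i\rangle$. Divide the joint density at $(y_1',y_2')$ by its value at $(y_2',y_1')$ to obtain the stated log-odds. ∎

The posterior is informative only when the two transitions are close. Finding close transitions requires the decoder, so we let every candidate propose its own pairs.

From a run of $n$ transitions, keep every $\lambda^3$-th one, and denote these by $(y_i,u_i,y_i')$. A *grid point* is a vector of norm at most $\lambda^2$ with coordinates in $\lambda^{-6}\mathbb Z$. For $f\in\mathcal F_0$ and grid points $p\in\mathbb R^{d_x+d_u}$ and $b\in\mathbb R^{d_x}$, let
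$$I(f,p,b)=\{i:\|(f(y_i),u_i)-p\|\le\lambda^{-5},\ f(y_i')\in D_b\}.$$
When $\|p-p'\|>2\lambda^{-5}$, the sets $I(f,p,b)$ and $I(f,p',b)$ are disjoint. Pair their elements in increasing order until one set is exhausted, and call the result a *matching* $\Pi$.

Let $\mathcal W$ be a minimal $1/T$-net of the $d_x\times(d_x+d_u)$ matrices of norm at most $\lambda$. For $\theta=(f,W)\in\mathcal F_0\times\mathcal W$, define
$$s_\theta(i,j)=\big\langle f(y_i')-f(y_j'),\ W\big(f(y_i)-f(y_j),\,u_i-u_j\big)\big\rangle,\qquad \mathcal L_\Pi(\theta)=-\sum_{(i,j)\in\Pi}\log\varsigma(s_\theta(i,j)).$$
We select a candidate that is nearly best on all matchings at once:
$$(\hat f,\hat W)\in\arg\min_\theta\ \max_\Pi\ \Big[\mathcal L_\Pi(\theta)-\min_{\theta'}\mathcal L_\Pi(\theta')\Big].\tag{2}$$

**Lemma 4.** *In the setting of Lemma 2 with $\alpha^{-2}\le n\le3T$, with high probability $\|\varepsilon_{\hat f}\|_\gamma^2\lesssim\beta/n$.*

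The bound does not depend on $\sigma$, and it holds even for $\sigma=0$. Since $G$ is invertible, the process noise already moves the mean of the next state in every direction. The matchings proposed by $f^\star$ then force $\hat f$ to be nearly affine in the state on each small ball, and overlapping balls force these affine maps to agree.

### 3.2 An Algorithm with Additive Decoder Cost

It remains to learn the system in the coordinates of $\hat f$. This is a parametric problem. After the initial phase, it is the only reason to explore.

**Algorithm 1.** Compute $\mathcal F_0$ as in Section 3.1.1 and set $g_0=0$. For epochs $k=0,1,\dots$, set
$$n_k=2^kn_0,\qquad\Delta_k=2^{-k}\alpha,\qquad\sigma_k^2=\sqrt{d_x/n_k}+\Delta_k/\sqrt\alpha,$$
and do the following, stopping at round $T$.

1. For $n_k+1$ rounds, play $u_t=g_k(y_t)+\sigma_k\eta_t$ with the safeguard. The next steps use the resulting $n_k$ transitions.
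2. If $k=0$, let $f_0$ be any element of $\mathcal F_0$. Otherwise let $f_k$ be the decoder from (2).
3. Fit $c_t-u_t^\top Ru_t$ by least squares with a polynomial of degree two in $z=f_k(y_t)$. Write the fit as $(z-\hat z)^\top\hat Q(z-\hat z)+\text{const}$, and let $\psi_t=f_k(y_t)-\hat z$.
4. Find $\hat A,\hat B$ satisfying $\sum_t(\psi_{t+1}-\hat A\psi_t-\hat Bu_t)(\psi_t,\eta_t)^\top=0$.
5. Let $\hat K$ be the optimal gain for $(\hat A,\hat B,\hat Q,R)$, and set $g_{k+1}=\hat K(f_k-\hat z)$. If any of these quantities is undefined, set $g_{k+1}=0$.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 guarantees*
$$\mathrm{Reg}_T\le\mathrm{poly}(\Psi)\sqrt{d_u^2d_xT}+\lambda^{O(d_x)}(1+\log|\mathcal F|),$$
*where $\lambda=\mathrm{poly}(\Psi,L,1/\nu,d_x,d_u)\log T$.*

The leading term has no logarithmic factor and does not depend on $\mathcal F$, $L$ or $\nu$. One step needs particular care. The exploration signal is weak, so estimating $B$ could magnify the decoding error by $1/\sigma_k$, which would bring $\log|\mathcal F|$ back into the leading term. Step 4 avoids this by using $\eta_t$ as an instrument: up to a component of size $\sigma_k$, it is independent of all observations in the epoch. The proof is in Appendix B.

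### 3.3 An Algorithm for Every Stable System

We now drop Assumption 3 and omit $\nu$ from the definition of $\lambda$. A *probe* plays $\lambda$ inputs whose concatenation is $v\sim\mathcal N(0,I)$, and records their total cost $Z$. For a probe started at state $x$,
$$\mathbb E[Z\mid\text{past},v]=v^\top Hv+2v^\top Ux+(\text{a function of }x),\tag{3}$$
where $H\succeq I$ and $U$ are fixed matrices with $\|U\|\le\mathrm{poly}(\Psi)$. Let $E_1$ select the first of the $\lambda$ inputs. The best open-loop plan begins with $-E_1H^{-1}Ux$, which is very close to $Kx$. A probe therefore yields a noisy label for the optimal input.

We use an online regressor that competes with the functions $y\mapsto Mf(y)$, where $f\in\mathcal F$ and $M$ ranges over a minimal $1/T$-net of $\{\|M\|\le\lambda\}$. These functions and all labels are projected onto the ball of radius $\lambda^{20}$. On this ball the squared loss is $1/(8\lambda^{40})$-exp-concave, so exponential weights has regret $\lambda^{O(1)}\beta$ [Cesa-Bianchi and Lugosi, 2006, Section 3.3]. Any regressor with the same guarantee can be used.

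**Algorithm 2.** Run $\lceil\sqrt T\rceil$ probes. Let $\hat H$ be the Frobenius projection of the average of $(vv^\top-I)Z/2$ onto $\{H'\succeq I\}$. Afterwards, call a round a *decision round* if no probe or pause is in progress. In each decision round:

1. Obtain the regressor's prediction $\hat u_t$ for $y_t$.
2. With probability $\rho=\min\{1,\sqrt{\beta/T}\}$, start a probe. When it ends, give the regressor the label $-E_1\hat H^{-1}vZ/2$ for $y_t$.
3. Otherwise, play $\hat u_t$ if $\|\hat u_t\|\le\lambda^4$, and start a pause of $\lambda$ zero inputs if not.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 guarantees*
$$\mathrm{Reg}_T\le\mathrm{poly}(\Psi,L,d_x,d_u,\log T)\sqrt{T(1+\log|\mathcal F|)}.$$

The proof is in Appendix C. We do not know whether the additive bound of Theorem 1 extends to singular $A$, or whether its second term can be made polynomial in $d_x$.

### 3.4 Lower Bounds

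LQR with observed states is the special case $y_t=x_t$ and $|\mathcal F|=1$. Take $Q=R=\Sigma=I$ and $d_u\le d_x/2$, and fix a system with $\|B\|,\|P\|=O(1)$ and $\sigma_{\min}(G)=\Omega(1)$. By Simchowitz and Foster [2020, Theorem 1], for any neighborhood of $(A,B)$ and all large $T$, every algorithm has regret $\Omega(\sqrt{d_u^2d_xT})$ on some system in that neighborhood.

This applies to any controllable pair with $A$ close to $I/2$ and $\|B\|\le1$. A small neighborhood of such a pair satisfies our assumptions with $\Psi=O(1)$. The leading term of Theorem 1 is thus optimal up to a constant. The dependence on $\mathcal F$ is also necessary, even when the system is known.

**Theorem 3.** *Fix a system satisfying Assumptions 2 and 3. There are $c_1,c_2>0$, depending only on the system, with the following property. For every integer $m\ge1$, there is a class with $|\mathcal F|=2^m$ such that every algorithm has $\mathrm{Reg}_T\ge c_1\min\{m,T\}-c_2$ for some $q$ satisfying Assumption 1 with $L=1$.*

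The proof is in Appendix D.

## A Proofs in Section 3.1

In Appendices A and B we assume $n_0\le T$. Otherwise, Algorithm 1 has regret $\tilde O(T)=\tilde O(n_0)$ and Theorem 1 is immediate. Thus $\beta,1/\alpha\le T$, and a negligible quantity stays negligible when multiplied by $\tilde O(T)$.

With high probability, all $w_t$ and $\eta_t$ have norm at most $\lambda$. On this event, stability of $A$ and the safeguard give $\|x_t\|\le C\lambda^4\le\lambda^5$ in every epoch.

For adapted $X_t\in[0,h]$, each of the following holds with probability at least $1-\delta$:
$$\sum_tX_t\le2\sum_t\mathbb E[X_t\mid\text{past}]+h\log\tfrac1\delta,\qquad\sum_tX_t\ge\tfrac12\sum_t\mathbb E[X_t\mid\text{past}]-h\log\tfrac1\delta.\tag{4}$$
They follow from $e^s\le1+2s$ and $e^{-s}\le1-s/2$ on $[0,1]$. We also need some standard facts about the Riccati equation.

**Lemma 5.** *Under Assumption 2, the following hold.*

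*(a) $\|P\|,\|K\|\le\mathrm{poly}(\Psi)$, $\|G^j\|\le\mathrm{poly}(\Psi)e^{-j/\mathrm{poly}(\Psi)}$, and $\sigma_{\min}(G)\ge\sigma_{\min}(A)/\mathrm{poly}(\Psi)$.*

*(b) The Riccati iterates started at $P_0=0$ satisfy $0\preceq P-P_j\preceq(1-1/\|P\|)^jP$.*

*(c) If $(\hat A,\hat B,\hat Q)$ is within $1/\mathrm{poly}(\Psi)$ of $(A,B,Q)$, then its optimal gain satisfies*
$$\|\hat K-K\|_F\le\mathrm{poly}(\Psi)\big(\|\hat A-A\|_F+\|\hat B-B\|_F+\|\hat Q-Q\|_F\big).$$

*Proof.* (a) The cost of the zero input bounds $P$. The identity $P=Q+K^\top RK+G^\top PG$ bounds $K$ and gives $G^\top PG\preceq(1-1/\|P\|)P$. The identity $RK+B^\top PG=0$ gives $A=(I+BR^{-1}B^\top P)G$.

(b) The Riccati map is monotone and concave. It fixes $P$ and sends $0$ to $Q\succeq P/\|P\|$. Hence $P_j\succeq(1-s)P$ implies $P_{j+1}\succeq(1-s)P+sP/\|P\|$, and the claim follows by induction.

(c) Along the segment between the two systems, the bounds of (a) persist and $P$ is differentiable. With $\Xi=dA+dB\,K$, differentiating the two identities gives
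$$dP=G^\top dP\,G+dQ+G^\top P\Xi+\Xi^\top PG,$$
$$(R+B^\top PB)\,dK=-dB^\top PG-B^\top dP\,G-B^\top P\Xi .$$
By (a), $\|dK\|_F\le\mathrm{poly}(\Psi)(\|dA\|_F+\|dB\|_F+\|dQ\|_F)$. Integrate along the segment. ∎

**Proof of Lemma 1.** At the end of a repetition, the state is $\mathcal Cv+\omega+A^{\lambda+d_x}x_{\rm start}$. Here $\omega$ is a fresh Gaussian vector whose covariance $\Sigma'$ lies between $\nu I$ and $CI$. The last term is negligible with high probability. Up to negligible total variation, the samples are therefore i.i.d. with $x=\mathcal Cv+\omega$.

In this model, let $\Gamma=\mathcal C^\top(\mathcal C\mathcal C^\top+\lambda^{-14}\Sigma')^{-1}$. Its $d_x$ singular values lie in $[1/C,C]$. The residual $v-\Gamma x$ is a centered Gaussian vector with covariance at most $\lambda^{14}I$, independent of $(x,y)$.

For fixed $(f,M)$, a Gaussian tail bound shows that its loss exceeds that of $(f^\star,\Gamma)$ by at least
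$$\tfrac12\sum_i\|Mf(y_i)-\Gamma x_i\|^2-4\lambda^{14}\log\tfrac1\delta$$
with probability $1-\delta$. Apply (4) to the terms with $x_i\in\mathbb B$, and take a union bound over $\mathcal F$ and a $1/T$-net of the matrices $M$. With high probability, every $(f,M)$ then has excess loss at least
$$\tfrac{n_0}4\,\mathbb E\big[\|Mf(y)-\Gamma x\|^2\mathbf 1\{x\in\mathbb B\}\big]-\tilde O(\beta).$$
Since $\tilde O(\beta)\le\alpha n_0$, we get $f^\star\in\mathcal F_0$. Moreover, each $f\in\mathcal F_0$ has a matrix $M$ for which the expectation is at most $8\alpha$. The density of $x$ is $\gtrsim1$ on $\mathbb B$, so $N=\Gamma^+M$ satisfies
$$\|N\|\lesssim1,\qquad\|Nf-f^\star\|_{\mathbb B}^2\lesssim\alpha .$$

For a unit vector $a$, we have $\|a^\top f^\star\|_{D_0}\gtrsim1$, and hence $\|a^\top Nf\|_{D_0}\gtrsim1$. As $f$ is $\tilde O(1)$ on $\mathbb B$, this gives $\|N^\top a\|\gtrsim1$. Thus $\|N^{-1}\|\lesssim1$. Part (a) follows from
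$$\|\mathcal A\circ f\|_S\ge\|\mathcal A\circ N^{-1}f^\star\|_S-\tilde O(\sqrt\alpha)|\mathcal A|\gtrsim|\mathcal A| .$$
By the choice of $\Lambda_f$, we have $\|(\Lambda_f-N)\circ f\|_{D_0}\le2\|Nf-f^\star\|_{D_0}$. Part (a) then gives $|\Lambda_f-N|\lesssim\sqrt\alpha$, which proves (b). ∎

**Proof of Lemma 2.** Call round $t$ a *mistake* if $\|\varepsilon_f(y_t)\|>\lambda^{-6}$. Call it *quiet* if it is not a mistake and $\|w_t\|,\|\eta_t\|\le\lambda$. By Markov's inequality and Lemma 1(b),
$$\int_{\mathbb B}\Pr(\text{mistake}\mid x)\,dx\lesssim\alpha .\tag{5}$$
So any round whose state has conditional density $\tilde O(1)$ is a mistake in $\mathbb B$ with probability $\tilde O(\alpha)$. In an unpaused round with no mistake, $x_t\in\mathbb B$ and $\|\eta_t\|\le\lambda$, admissibility gives
$$\|u_t-Kx_t\|\le C\lambda^{-6}.\tag{6}$$

*Quiet runs.* Consider a run of quiet rounds that starts at norm at most $C\lambda^5$. Its states stay in $\mathbb B$, and any initial pause ends within $\lambda$ rounds. Then one of two things happens. Either $\lambda$ unpaused rounds follow, during which $G$ contracts the state to norm $C\lambda$ by (6). Or a new pause starts within $\lambda$ rounds, during which $A$ does the same. From that point, induction and (6) keep the state below $C\lambda$ and the feedback below $\lambda^4$. So after $3\lambda$ quiet rounds, and for the rest of the run, the state has norm at most $C\lambda$ and there is no pause.

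*Comparing densities.* Consider a path of $\lambda$ transitions inside $\{\|x\|\le\lambda^3\}$ along which (6) holds. Each transition density is within a factor $e^{C\lambda^{-3}}$ of $\phi(x_{t+1}-Gx_t)$. The product is therefore within a factor $1.1$ of the path density of the optimal closed loop. On the same ball, the $\lambda$-step density of that loop is within a factor $1.1$ of $\gamma$.

*Part (a).* Number the rounds from $0$. By (5), with probability at least $0.9$, the noise in round $0$ is at most $\lambda$, rounds $1,\dots,4\lambda-1$ are quiet, and round $4\lambda$ is not a mistake. Then $\|x_{4\lambda}\|\le C\lambda$ and no pause is in progress.

Fix an endpoint $x_{5\lambda}$ of norm at most $\lambda^2$, and consider the optimal closed loop conditioned on both endpoints. Each intermediate state is Gaussian, with mean of norm at most $C\lambda^2$ and covariance between $I/C$ and $CI$. The lower bound on the covariance holds because, even given both neighbors, the precision is $\Sigma^{-1}+G^\top\Sigma^{-1}G$.

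By (5) and a union bound, with probability at least $0.9$ this bridge stays in $\{\|x\|\le\lambda^3\}$, has no mistake, and has all $\|\eta_t\|\le\lambda$. Such paths trigger no pause. The density comparison gives the lower bound $0.9^2\gamma/1.1^2\ge\gamma/2$.

*Part (b).* Call round $t$ *settled* if the preceding $5\lambda$ rounds are quiet and begin at norm at most $\lambda^5$. Given the history up to the state $x_{t-5\lambda}$, the density comparison shows that $x_t$ has density at most $2\gamma$ on the event that $t$ is settled. Apply (4) to each residue class modulo $5\lambda+1$, and take a union bound over $\mathcal F_0$. This gives
$$\sum_{t\text{ settled}}\|\varepsilon_{f'}(y_t)\|^2\lesssim n\|\varepsilon_{f'}\|_\gamma^2+\beta\qquad\text{for all }f'\in\mathcal F_0.\tag{7}$$

Let $N$ be the number of mistakes. By (7) with $f'=f$, at most $\tilde O(n\|\varepsilon_f\|_\gamma^2+\beta)$ of them occur in settled rounds. With high probability, every unsettled round is among the first $6\lambda$ rounds or follows a mistake by at most $5\lambda$ rounds. These rounds are predictable, and there are at most $6\lambda(N+1)$ of them. By (4) and (5), they contain at most
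$$\tilde O(\alpha)(N+1)+\tilde O(1)\le N/2+\tilde O(1)$$
mistakes. Hence both $N$ and the number of unsettled rounds are $\tilde O(n\|\varepsilon_f\|_\gamma^2+\beta)$. Each unsettled round adds $\tilde O(1)$ to the sum, and each paused round is unsettled or a mistake. Together with (7), this proves (b). ∎

**Proof of Lemma 4.**

*Reduction to independent samples.* By Lemma 2(a), two copies of the chain at norm at most $\lambda^5$ can be merged within $5\lambda$ rounds with probability at least $1/3$. With high probability, both again have norm at most $\lambda^5$ after these rounds. There is time for $\lambda^2/6$ attempts between consecutive retained transitions.

Up to negligible total variation, the retained transitions are therefore i.i.d., and we work in this model. There are $\gtrsim n$ of them. The state $x_i$, restricted to the event that no pause is in progress, has density at least $\gamma/3$ on $\{\|x\|\le\lambda^2\}$. Given $(y_i,u_i)$, the next state is $x_i'\sim\mathcal N(m_i,\Sigma)$ with $m_i=Ax_i+Bu_i$.

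*Likelihood bound.* Fix the parameters $(f,p,p',b)$ of a matching. Condition on all $(y_i,u_i)$ and on all indicators $\mathbf 1\{f(y_i')\in D_b\}$. This determines $\Pi$ and leaves the $y_i'$ independent. By Lemma 3, the correct model for the order within each pair is $\theta^\star=(f^\star,\Sigma^{-1}[A,B])$.

Every score $s_\theta(i,j)$ changes sign when $y_i'$ and $y_j'$ are swapped. So every $\theta$ defines a distribution on the two orders. Let $h_{ij}(\theta)$ be the conditional expectation of one minus the Hellinger affinity between this distribution and the correct one. Then
$$\mathbb E\exp\big(-\tfrac12(\mathcal L_\Pi(\theta)-\mathcal L_\Pi(\theta^\star))\big)=\prod_{(i,j)\in\Pi}(1-h_{ij}(\theta)).$$
The logarithm of the number of pairs $(\Pi,\theta)$ is $\tilde O(\beta)$. Markov's inequality and a union bound give, with high probability,
$$\mathcal L_\Pi(\theta)-\mathcal L_\Pi(\theta^\star)\ge2\sum_{(i,j)\in\Pi}h_{ij}(\theta)-\tilde O(\beta)\qquad\text{for all }\Pi,\theta .\tag{8}$$

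Rounding $\theta^\star$ to the net changes each $\mathcal L_\Pi$ by $\tilde O(1)$. By (8), the rounded point has objective $\tilde O(\beta)$ in (2), and so does $\hat\theta=(\hat f,\hat W)$. Thus $\mathcal L_\Pi(\hat\theta)\le\mathcal L_\Pi(\theta^\star)+\tilde O(\beta)$. Using (8) again,
$$\sum_{(i,j)\in\Pi}h_{ij}(\hat\theta)\lesssim\beta\qquad\text{for every matching }\Pi.\tag{9}$$

*Local affine fits.* We claim that each grid point $b$ with $\|b\|\le2\lambda$ has an affine map $\mathcal A_b$ with
$$\|\mathcal A_b\circ\hat f-f^\star\|_{D_b}^2\lesssim\frac{\beta}{n\gamma(b)}.\tag{10}$$
If $n\gamma(b)\lesssim1$, the zero map works. Assume now that $n\gamma(b)$ exceeds a large enough $\tilde O(1)$ factor.

Let $a_0=\mathbb E[x\mid x'=b]$ in the stationary optimal closed loop. Then $\|a_0\|\le C\lambda$. Since $a_0$ is the mode of a Gaussian with covariance at most $CI$, we have
$$\gamma(a_0)\phi(b-Ga_0)\gtrsim\gamma(b).$$
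Let $a_l=a_0+\lambda^{-2}e_l$, where $e_1,\dots,e_{d_x}$ is the standard basis. For $l\ge0$, let $p_l$ be the grid point nearest to $(a_l,Ka_l)$.

By (6), the index $i$ belongs to $I(f^\star,p_l,b)$ if all of the following hold: $\|x_i-a_l\|\le\lambda^{-6}$, there is no pause and no mistake, $\|\eta_i\|\le\lambda$, and $x_i'\in D_b$. By (5), mistakes remove at most half the volume of this ball around $a_l$. In this region, $\log\gamma$ and $\log\phi$ have gradients of norm at most $C\lambda$, so moving by $C\lambda^{-2}$ changes either density by at most a factor $2$. The event therefore has probability $\gtrsim\gamma(b)$. By (4) and a union bound over $(b,l)$, each matching $\Pi_l$ with parameters $(f^\star,p_l,p_0,b)$ and $l\ge1$ has $\gtrsim n\gamma(b)$ pairs.

By (9), some pair $(i,j)\in\Pi_l$ has $h_{ij}(\hat\theta)\lesssim\beta/(n\gamma(b))$. For this pair, define
$$\omega_l=\Sigma^{-1}(m_i-m_j),\qquad\hat\omega_l=\hat W\big(\hat f(y_i)-\hat f(y_j),u_i-u_j\big),\qquad\chi=\langle\hat f,\hat\omega_l\rangle-\langle f^\star,\omega_l\rangle .$$
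The estimated and true scores differ by $\chi(y_i')-\chi(y_j')$. For next states in $D_b$, the true score is at most $1$ in absolute value and the estimated score is $\tilde O(1)$. One minus the affinity is then at least a constant times the minimum of $1$ and the squared score difference, and hence $\gtrsim$ that squared difference.

The conditional densities of $x_i'$ and $x_j'$ are within a factor $2$ of uniform on $D_b$. Consequently,
$$\min_{c\in\mathbb R}\|\chi-c\|_{D_b}^2\lesssim h_{ij}(\hat\theta)\lesssim\frac\beta{n\gamma(b)}.$$
So each $\langle f^\star,\omega_l\rangle$ is approximated on $D_b$ by an affine function of $\hat f$. We also have $\|\omega_l-\lambda^{-2}\Sigma^{-1}Ge_l\|\le C\lambda^{-5}$. By Lemma 5(a), the matrix with rows $\omega_l$ has smallest singular value at least $\lambda^{-3}$. Inverting it proves (10).

*Joining the fits.* By the definition of $\Lambda_{\hat f}$, we may take $\mathcal A_0=\Lambda_{\hat f}$. Fix a grid point $b$ with $\|b\|\le\lambda+1$. Choose $\tilde O(1)$ grid points $0=b_0,b_1,\dots,b_J=b$ within $C\lambda^{-6}$ of the segment $[0,b]$, with consecutive distances at most $\lambda^{-2}/2$. Since $\gamma$ decreases along rays from the origin, $\gamma(b_j)\ge\gamma(b)/2$.

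The balls $D_{b_j}$ and $D_{b_{j+1}}$ contain a common ball of radius $\lambda^{-2}/2$. Lemma 1(a) and (10) then give
$$|\mathcal A_{b_j}-\mathcal A_{b_{j+1}}|^2\lesssim\frac\beta{n\gamma(b)}.$$
The triangle inequality along the path, followed by (10) at $b$, yields $\gamma(b)\|\varepsilon_{\hat f}\|_{D_b}^2\lesssim\beta/n$.

Finally, these $\tilde O(1)$ balls $D_b$ cover $\{\|x\|\le\lambda\}$, and $\gamma\le2\gamma(b)$ on $D_b$. The remaining $\gamma$-mass is negligible. Summing over $b$ proves the lemma. ∎

## B Proofs in Section 3.2

We first analyze Steps 3–5 of Algorithm 1. Sums run over the rounds of the epoch.

**Lemma 6.** *With high probability, the following holds in epoch $k$. Suppose that, for some $K'$ with $\|K'\|\le\mathrm{poly}(\Psi)$,*
$$\text{(i)}\ \ \sum_t\|\varepsilon_{f_k}(y_t)\|^2\lesssim n_k\Delta_k,\qquad\text{(ii)}\ \ \sum_t\|u_t-K'x_t-\sigma_k\eta_t\|^2\lesssim n_k\Delta_k .$$
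*Then $g_{k+1}=K_{k+1}(f^\star+\varepsilon_{f_k})+\zeta_{k+1}$ is admissible, with*
$$\|\zeta_{k+1}\|^2\lesssim\Delta_k,\qquad\|K_{k+1}-K\|_F\le\frac{\mathrm{poly}(\Psi)}{n_k\sigma_k}\Big\|\sum_{t\le n_k}w_t\eta_t^\top\Big\|_F+\tilde O(\sqrt{\Delta_k}).$$
*The factor hidden in the bound on $\zeta_{k+1}$ does not depend on the one in (ii).*

*Proof.* Drop the index $k$. The parameters satisfy
$$n\ge\alpha^{-2},\qquad\beta/(\alpha n)\le\Delta\le\alpha,\qquad\sqrt\Delta\le\alpha^{1/4}\sigma .$$
The feedback produced by Steps 3–5 is unchanged if the decoder is composed with an invertible affine map. We may therefore assume that its outputs are $z_t=x_t+\varepsilon_t$, where $\varepsilon_t=\varepsilon_{f_k}(y_t)$.

*The cost fit.* Given the past, $x_t$ has density $\gtrsim1$ on a unit ball inside $\mathbb B$. So the conditional Gram matrix of the monomials of degree at most two in $x_t$ has smallest eigenvalue $\gtrsim1$. By Azuma's inequality, the same holds for the empirical Gram matrix. By (i), replacing $x_t$ with $z_t$ changes that matrix by $\tilde O(\sqrt\Delta)$, so the bound also holds for the $z_t$.

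The labels are $x_t^\top Qx_t$. By (i), the polynomial $z^\top Qz$ fits them with mean squared residual $\tilde O(\Delta)$. The least squares coefficients are thus within $\tilde O(\sqrt\Delta)$ of its coefficients. Since $Q\succeq I$,
$$\|\hat Q-Q\|_F+\|\hat z\|\lesssim\sqrt\Delta .\tag{11}$$

*The instrumental equations.* Write $[a,b]=\frac1n\sum_{t\le n}a_tb_t^\top$, and set
$$v_t=u_t-K'\psi_t,\qquad\xi_t=w_t+\varepsilon_{t+1}-A\varepsilon_t-(I-A)\hat z,$$
$$E_B=\hat B-B,\qquad E_G=\hat A-A+E_BK'.$$
Since $\psi_{t+1}=A\psi_t+Bu_t+\xi_t$, Step 4 reads
$$E_G[\psi,\psi]+E_B[v,\psi]=[\xi,\psi],\qquad E_G[\psi,\eta]+E_B[v,\eta]=[\xi,\eta].\tag{12}$$

By martingale concentration, $[w,x]$, $[\eta,x]$, $[w,\eta]$, $[\eta,\eta]-I$ and $\frac1n\sum_t\eta_t$ are all $\tilde O(n^{-1/2})$. By (i), (ii) and (11), the sequences $\psi_t-x_t$, $v_t-\sigma\eta_t$ and $\xi_t-w_t$ have mean square $\tilde O(\Delta)$. Cauchy–Schwarz then shows that
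$$[v,\psi],\qquad[\xi,\psi],\qquad[\psi,\eta],\qquad[v,\eta]-\sigma I$$
are all $\tilde O(\sqrt\Delta)$. The Gram bound gives $\|[\psi,\psi]^{-1}\|\lesssim1$. Eliminating $E_G$ from (12), we obtain
$$E_B\big(\sigma I+\tilde O(\sqrt\Delta)\big)=[\xi,\eta]+\tilde O(\Delta).$$
Because $\sqrt\Delta\le\alpha^{1/4}\sigma$, the solution exists, is unique, and satisfies
$$\|E_B\|_F\le\frac2\sigma\|[\xi,\eta]\|_F+\tilde O(\sqrt\Delta).\tag{13}$$

*Decoding errors and the instrument.* Let $\bar w_t=\sigma B\eta_t+w_t$. Gaussian conditioning gives
$$\eta_t=\sigma B^\top(\Sigma+\sigma^2BB^\top)^{-1}\bar w_t+\eta_t^\perp,$$
where the $\eta_t^\perp$ are i.i.d. centered Gaussians with covariance at most $I$, independent of the $\bar w_t$. Within the epoch, the states and observations depend on $(w_t,\eta_t)$ only through $\bar w_t$. They are therefore independent of all the $\eta_t^\perp$.

Condition on these states and observations. For each fixed $f\in\mathcal F_0$, every entry of
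$$\sum_t\big(\varepsilon_f(y_{t+1})-A\varepsilon_f(y_t)\big)(\eta_t^\perp)^\top$$
is a centered Gaussian with variance at most $C\sum_t\|\varepsilon_f(y_t)\|^2$. By a union bound over $\mathcal F_0$ and by (i), this sum is $\tilde O(\sqrt{\beta n\Delta})=\tilde O(n\Delta)$ for $f=f_k$.

By Cauchy–Schwarz, the $\bar w_t$ component contributes $\tilde O(\sigma\sqrt\Delta)$ to $[\xi-w,\eta]$. The term with $\hat z$ contributes $\tilde O(\sqrt{\Delta/n})$. Altogether,
$$\|[\xi-w,\eta]\|_F\lesssim\sigma\sqrt\Delta+\Delta\lesssim\sigma\sqrt\Delta .$$

*Conclusion.* Substituting in (13) gives
$$\|E_B\|_F\le\frac2\sigma\|[w,\eta]\|_F+\tilde O(\sqrt\Delta)\lesssim\sqrt\alpha .$$
The first equation of (12) now gives $\|E_G\|_F\lesssim\sqrt\Delta$. Hence $\|\hat A-A\|_F\le\|K'\|\,\|E_B\|_F+\tilde O(\sqrt\Delta)$. Apply Lemma 5(c) and (11), with $K_{k+1}=\hat K$ and $\zeta_{k+1}=-\hat K\hat z$. Both $\|K_{k+1}-K\|$ and $\|\zeta_{k+1}\|$ are $\tilde O(\sqrt\alpha)\le\alpha^{1/4}$, so $g_{k+1}$ is admissible. ∎

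**Proof of Theorem 1.** By (1), it suffices to bound $\mathbb E\sum_t\|u_t-Kx_t\|^2$. We analyze the last epoch as if it ran to completion, which only increases this sum. Every epoch that starts has $n_k\le2T$ and $\sigma_k\le\alpha^{1/8}$. States and inputs have fourth moments $\tilde O(1)$ for any safeguarded feedback, so events of negligible probability contribute $O(1)$. The initial phase and epoch $0$ contribute $\tilde O(n_0)$.

*Induction over epochs.* In epoch $0$, condition (ii) of Lemma 6 holds with $K'=0$. Condition (i) follows from Lemma 1(b), the bounded conditional density of the state, and (4). We also have $\|\varepsilon_{f_0}\|_\gamma^2\lesssim\alpha=\Delta_0$.

Now let $k\ge1$ and suppose that $g_k$ is admissible. Lemma 4 gives $\|\varepsilon_{f_k}\|_\gamma^2\lesssim\beta/n_k\le\Delta_k$. By Lemma 2(b), the three quantities
$$\sum_t\|\varepsilon_{f_k}(y_t)\|^2,\qquad\sum_t\|\varepsilon_{f_{k-1}}(y_t)\|^2,\qquad\#\{\text{paused rounds}\}$$
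are all $\tilde O(n_k\Delta_k)$. This proves (i). Together with the bound on $\zeta_k$, it also proves (ii) with $K'=K_k$. By Lemma 6, $g_{k+1}$ is admissible.

The hidden factors do not grow with $k$. Lemmas 2 and 4 use only admissibility, so the factor in (i) is uniform in $k$. It determines the factor in the bound on $\zeta_{k+1}$, and these together determine the factor in (ii).

*Regret of an epoch.* Fix $k\ge1$ and number its rounds from $1$. Let $x_1^\circ=0$ and $x_{t+1}^\circ=Gx_t^\circ+w_t$. By Lemma 5(a),
$$\sum_t\|x_t-x_t^\circ\|^2\le\mathrm{poly}(\Psi)\Big(\|x_1\|^2+\sum_t\|u_t-Kx_t\|^2\Big).$$
Decompose
$$u_t-Kx_t=(K_k-K)x_t^\circ+\sigma_k\eta_t+(u_t-K_kx_t-\sigma_k\eta_t)+(K_k-K)(x_t-x_t^\circ).$$
The third term is controlled by (ii). Since $\|K_k-K\|\le\alpha^{1/4}$, the last can be absorbed into the left side. This gives
$$\sum_t\|u_t-Kx_t\|^2\le8\sum_t\|(K_k-K)x_t^\circ\|^2+8\sigma_k^2\sum_t\|\eta_t\|^2+\tilde O(n_k\Delta_k).$$

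Each $x_t^\circ$ is centered, independent of earlier epochs, and has covariance at most $\mathrm{poly}(\Psi)I$. Also $\mathbb E\|\sum_{t\le n}w_t\eta_t^\top\|_F^2\le\Psi nd_xd_u$. By Lemma 6 for epoch $k-1$, the expected contribution of epoch $k$ is at most
$$\mathrm{poly}(\Psi)\,n_k\Big(\frac{d_xd_u}{n_{k-1}\sigma_{k-1}^2}+d_u\sigma_k^2\Big)+\tilde O(n_k\Delta_k)\le\mathrm{poly}(\Psi)\,d_u\sqrt{d_xn_k}+\tilde O(n_0).$$
There are $O(\log T)$ epochs, $\sum_k\sqrt{n_k}=O(\sqrt T)$, and $n_0=\lambda^{O(d_x)}\beta$. Summing over epochs proves the theorem. ∎

## C Proofs in Section 3.3

**Proof of Theorem 2.** Every input is either standard Gaussian or has norm at most $\lambda^4$. So all states have fixed-order moments $\lambda^{O(1)}$, and with high probability they have norm at most $\lambda^5$. Events of negligible probability, and the projections in the regressor, contribute at most $\lambda^{O(1)}$ to the sums below. We analyze the last probe as if it were completed.

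By (3) and Gaussian moment identities,
$$\mathbb E[vZ/2\mid\text{past}]=Ux,\qquad\mathbb E[(vv^\top-I)Z/2\mid\text{past}]=H .$$
The errors of the initial estimates of $H$ are martingale differences, and projection does not increase the error. Hence $\mathbb E\|\hat H-H\|_F^2\le\lambda^{O(1)}/\sqrt T$.

Noise adds only a constant to the cost of an open-loop plan. So $-E_1H^{-1}U$ is the first gain of the $\lambda$-stage LQR problem, which is within $1/T$ of $K$ by Lemma 5(b). Let $\tilde K=-E_1\hat H^{-1}U$. Since $H,\hat H\succeq I$, we have
$$\|\tilde K\|\le\mathrm{poly}(\Psi),\qquad\mathbb E\|\tilde K-K\|^2\le\lambda^{O(1)}/\sqrt T .$$

The label of a probe started in round $t$ has conditional mean $\tilde Kx_t$. The regressor's class contains $Mf^\star$ for some $M$ within $1/T$ of $\tilde K$. Taking expectations in its regret bound gives
$$\mathbb E\sum_{t\text{ starts a labeled probe}}\|\hat u_t-\tilde Kx_t\|^2\le\lambda^{O(1)}\beta .$$
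In each decision round, the coin is independent of $(\hat u_t,x_t)$. Therefore
$$S:=\mathbb E\sum_{\text{decision rounds}}\|\hat u_t-Kx_t\|^2\le\lambda^{O(1)}\big(\beta/\rho+\sqrt T\big).$$

It remains to count pauses. With high probability, the state has norm at most $C\lambda$ after each probe or pause. As long as the following decision rounds satisfy $\|\hat u_t-Kx_t\|\le1$, stability of $G$ keeps the state and the prediction below $C\lambda<\lambda^4$. Each pause can thus be charged to a distinct decision round with error greater than $1$.

Each probe or pause contributes $\lambda^{O(1)}$ to (1). The regret is therefore at most $\lambda^{O(1)}(S+\rho T+\sqrt T)$, which is $\lambda^{O(1)}\sqrt{\beta T}$ when $\beta\le T$. When $\beta>T$, the trivial bound $\lambda^{O(1)}T$ suffices. ∎

## D Proofs in Section 3.4

**Proof of Theorem 3.** In this proof, constants depend only on the system. For $s\in\{\pm1\}^m$, let the observation be $y=(j,s_jx)$, where $j$ is drawn uniformly from $\{1,\dots,m\}$ in every round. Let $\mathcal F$ consist of the $2^m$ maps $(j,z)\mapsto s_jz$. Assumption 1 holds with $L=1$. Draw $s$ uniformly at random. We may assume that the algorithm has finite expected cost.

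Let $n=\lfloor\min\{m,T\}/2\rfloor$ and $S=\mathbb E\sum_{t\le n}\|u_t-Kx_t\|^2$. Write $\mu_t=Ax_{t-1}+Bu_{t-1}$. Stability of $G$ gives
$$\mathbb E\|x_{n+1}\|^2=O(1+S),\qquad\sum_{t=2}^n\mathbb E\|\mu_t\|^2=O(n+S).$$

By (1), the first $n$ rounds cost at least $nJ^\star+S-\mathbb E\,x_{n+1}^\top Px_{n+1}$. By dynamic programming and Lemma 5(b), the remaining rounds cost at least
$$\mathbb E\,x_{n+1}^\top P_{T-n}x_{n+1}+(T-n)J^\star-O(1).$$
Since $P_{T-n}\to P$, the regret is at least $S/2-O(1)$ once $T$ exceeds a constant. Smaller $T$ are covered by the choice of $c_2$. It remains to show that $S\ge\Omega(n)-O(1)$, and we may assume $S\le n$.

By Markov's inequality, there is a constant $r$ such that the expected number of rounds $2\le t\le n$ with $\|\mu_t\|>r$ is at most $n/4$. In each round $t\le n$, the index $j_t$ is new with conditional probability at least $1/2$, independently of $w_{t-1}$. In that case $s_{j_t}$ is a fresh uniform sign. So even a learner who knows all earlier states learns only the unordered pair $\pm x_t$ about the current one.

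The conditional expectation of $\|u_t-Kx_t\|^2$ is then at least
$$V(\mu_t),\qquad\text{where}\qquad V(\mu)=\mathbb E_{x\sim\mathcal N(\mu,\Sigma)}\operatorname{tr}\operatorname{Cov}(Kx\mid\pm x).$$
Since $A$ and $P$ are invertible and $B\ne0$, we have $K\ne0$. As $\Sigma\succ0$, the function $V$ is positive and continuous. Therefore
$$S\ge\tfrac12\big(\tfrac34n-1\big)\min_{\|\mu\|\le r}V(\mu).$$
The regret bound holds on average over $s$, and hence for some $s$. ∎
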